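# A Short Convergence Proof for the Nonmonotone Inexact Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bonettini's convergence theorem for the nonmonotone Inexact Newton method with backtracking, applied to a continuously differentiable system $F(x)=0$. We assume that the method does not break down, that its directions are bounded and that the iterates have a limit point. Then the residuals tend to zero and, if the Jacobian at the limit point is invertible, the iterates converge to it. The proof needs neither the usual backward induction nor the Lipschitz or compactness hypothesis of the original theorem. An example shows that the bound on the directions cannot be omitted for any memory length $N\ge1$.

**Keywords:** Nonlinear Systems, Inexact Newton Methods, Nonmonotone Backtracking, Global Convergence.

## 1 Introduction

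Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is of class $C^1$. Inexact Newton methods [6] for (1) accept any direction whose linearized residual is at most a given fraction of $\|F(x_k)\|$. Eisenstat and Walker [7] made them globally convergent by asking also for a sufficient decrease of $\|F\|$. Following the line search of Grippo, Lampariello and Lucidi [8], Bonettini [3] relaxed both requirements, replacing $\|F(x_k)\|$ with

$$R_k=\max\{\|F(x_j)\| : \max(0,k-N)\le j\le k\}, \tag{2}$$

where $N\ge0$ is a fixed integer. An extension to semismooth systems is given in [4].

The main result of [3], Theorem 2.2 there, reads as follows. Suppose that the method does not break down, that its directions are bounded, and that either $F$ is Lipschitz continuous or the set $\{x:\|F(x)\|\le\|F(x_0)\|\}$ is compact. If $x_*$ is a limit point of the iterates and $F'(x_*)$ is invertible, then $F(x_*)=0$ and $x_k\to x_*$.

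The proof in [3] uses invertibility to bound the step lengths from below near $x_*$. A good step near $x_*$ need not lower the maximum (2), so one must also show that the iterates attaining that maximum accumulate at $x_*$. This is done by the backward induction of [8], carried out simultaneously on step lengths and residuals. The Lipschitz or compactness hypothesis is used in that induction.

We avoid this part altogether. If $R_k$ does not tend to zero, the bound on the directions keeps the step lengths away from zero on *every* bounded set, whether or not $F'$ is invertible there. The same bound keeps $N+1$ consecutive iterates in a fixed ball after each visit near $x_*$. Every such visit therefore reduces $R_k$ by a fixed factor, which is a contradiction.

The ingredients have precedents. Measuring the decrease of the maximum over a block of iterations is due, as far as we know, to Dai [5]; see also [1, Proposition 4.4]. Birgin, Krejić and Martínez [2] use bounded directions in place of invertibility, for a different nonmonotone rule. The closest recent work is that of Jia and Wang [9] on proximal gradient methods. They too confine a block of iterates to a fixed ball and bound the step parameters on bounded sets, but their analysis retains the backward induction [9, Proposition 4.1]. The last part of our proof condenses the local argument of [7] and [3, Theorem 2.1]. Our contribution is the observation that, for the method of [3], these ideas give the whole theorem directly, with fewer hypotheses.

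Section 2 contains the algorithm and the proof. Section 3 treats backtracking from a shortened step, and section 4 gives an example with unbounded directions.

Throughout, $\|\cdot\|$ denotes an arbitrary vector norm and the induced matrix norm, and $N_\delta(x)$ is the open ball with center $x$ and radius $\delta$. We need only two facts from calculus.

**Lemma 1.1** Let $B\subset\mathbb R^n$ be compact and let $M,\varepsilon>0$. There is $\tau\in(0,1]$ such that

$$\|F(x+\alpha s)-F(x)-\alpha F'(x)s\|\le\alpha\varepsilon$$

whenever $x\in B$, $\|s\|\le M$ and $0<\alpha\le\tau$.

*Proof.* The vector on the left equals $\alpha\int_0^1\big(F'(x+t\alpha s)-F'(x)\big)s\,dt$, and $F'$ is uniformly continuous on the compact set of points within distance $M$ of $B$. □

**Lemma 1.2** Let $F(x_*)=0$, let $F'(x_*)$ be invertible and put $K=2\|F'(x_*)^{-1}\|$. There is $\delta>0$ such that, for all $x\in N_\delta(x_*)$, the matrix $F'(x)$ is invertible and

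$$\|F'(x)^{-1}\|\le K,\qquad \|x-x_*\|\le K\|F(x)\|.$$

*Proof.* Invertibility and the first bound follow from the continuity of $F'$ and of matrix inversion. Moreover $x-x_*=F'(x_*)^{-1}F(x)+o(\|x-x_*\|)$, so near $x_*$ we have $\|x-x_*\|\le\frac K2\|F(x)\|+\frac12\|x-x_*\|$. □

## 2 Convergence of the nonmonotone Inexact Newton method

The following is Algorithm 2.1 of [3], where $R_k$ is written $\|F(x_{\ell(k)})\|$.

**Algorithm 2.1**

*Step 1.* Fix $x_0\in\mathbb R^n$, $\beta,\eta_{max}\in(0,1)$ and $0<\theta_{min}<\theta_{max}<1$. Put $k=0$.

*Step 2.* Choose $\bar\eta_k\in[0,\eta_{max}]$ and a direction $\bar s_k$ with

$$\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_kR_k. \tag{3}$$

*Step 3.* Starting from $\alpha=1$, multiply $\alpha$ by factors chosen in $[\theta_{min},\theta_{max}]$ until

$$\|F(x_k+\alpha\bar s_k)\|\le\big(1-\alpha\beta(1-\bar\eta_k)\big)R_k. \tag{4}$$

Call $\alpha_k$ the first trial value that satisfies (4).

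*Step 4.* Put $x_{k+1}=x_k+\alpha_k\bar s_k$, increase $k$ by one and return to Step 2.

The algorithm *does not break down* if it produces an infinite sequence $\{x_k\}$. By (2), $\|F(x_k)\|\le R_k$. By (4), $\|F(x_{k+1})\|\le R_k$, and hence $R_{k+1}\le R_k$.

**Theorem 2.1** Suppose that Algorithm 2.1 does not break down, that $\|\bar s_k\|\le M$ for some $M>0$ and all $k$, and that $x_*$ is a limit point of $\{x_k\}$. Then:

(a) $F(x_k)\to0$, and in particular $F(x_*)=0$;

(b) if $F'(x_*)$ is invertible, then $x_k\to x_*$.

*Proof.* (a) The sequence $\{R_k\}$ is nonincreasing, so it has a limit $L\ge0$. It suffices to show that $L=0$. Suppose that $L>0$. Let $B$ be the closed ball with center $x_*$ and radius $1+NM$, and take $\tau$ from Lemma 1.1 with $\varepsilon=(1-\beta)(1-\eta_{max})L$. Note that $\varepsilon\le(1-\beta)(1-\bar\eta_k)R_k$ for every $k$.

If $x_k\in B$ and $0<\alpha\le\tau$, then Lemma 1.1 and (3) give

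$$\begin{aligned}
\|F(x_k+\alpha\bar s_k)\|
&\le(1-\alpha)\|F(x_k)\|+\alpha\|F(x_k)+F'(x_k)\bar s_k\|+\alpha\varepsilon\\
&\le\big(1-\alpha+\alpha\bar\eta_k+\alpha(1-\beta)(1-\bar\eta_k)\big)R_k\\
&=\big(1-\alpha\beta(1-\bar\eta_k)\big)R_k .
\end{aligned}$$

Thus Step 3 can reject only values larger than $\tau$, and so $\alpha_k\ge\theta_{min}\tau$. With $q=1-\theta_{min}\tau\beta(1-\eta_{max})\in(0,1)$, condition (4) yields

$$\|F(x_{k+1})\|\le qR_k\qquad\text{whenever } x_k\in B. \tag{5}$$

There are infinitely many $k$ with $\|x_k-x_*\|\le1$. For each of them the points $x_k,\dots,x_{k+N}$ lie in $B$, because every step has norm at most $M$. Hence, by (5),

$$R_{k+N+1}=\max_{0\le j\le N}\|F(x_{k+j+1})\|\le q\max_{0\le j\le N}R_{k+j}=qR_k .$$

Letting $k\to\infty$ along these indices gives $L\le qL$, a contradiction.

(b) Take $K$ and $\delta$ from Lemma 1.2. By (3), $\|F'(x_k)\bar s_k\|\le2R_k$. Therefore $x_k\in N_\delta(x_*)$ implies

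$$\|x_{k+1}-x_*\|\le\|x_k-x_*\|+\|\bar s_k\|\le KR_k+2KR_k=3KR_k. \tag{6}$$

Since $x_*$ is a limit point and $R_k\to0$, there is $k_0$ with $x_{k_0}\in N_\delta(x_*)$ and $3KR_{k_0}<\delta$. As $\{R_k\}$ is nonincreasing, (6) keeps all later iterates in $N_\delta(x_*)$. So (6) holds for every $k\ge k_0$, and $x_k\to x_*$. □

Theorem 2.1 contains [3, Theorem 2.2]. It shows in addition that the Lipschitz or compactness hypothesis can be deleted, and that invertibility is needed only for the convergence of the iterates.

## 3 An application: backtracking from a shortened step

In an interior–point method, positivity and centrality conditions restrict the step before the backtracking begins. The convergence theorem is applied in this form in the proof of [3, Theorem 3.1], and our argument covers it.

**Corollary 3.1** Let Step 3 of Algorithm 2.1 start from a value $\tilde\alpha_k\in(0,1]$ instead of $1$. Suppose that the algorithm does not break down and that $x_*$ is a limit point of $\{x_k\}$.

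(a) If $\{\bar s_k\}$ is bounded and $\tilde\alpha=\inf_k\tilde\alpha_k>0$, then $F(x_k)\to0$.

(b) If $F(x_k)\to0$ and $F'(x_*)$ is invertible, then $x_k\to x_*$.

*Proof.* In part (a) of the previous proof, replace $\theta_{min}\tau$ by $\min(\tilde\alpha,\theta_{min}\tau)$, both in the lower bound for $\alpha_k$ and in $q$. Part (b) of that proof uses only (3), the bound $\alpha_k\le1$, the equality $F(x_*)=0$ and the monotone convergence of $R_k$ to zero. All of these still hold. □

Verifying these hypotheses for a particular interior–point method is a separate task, for which we refer to [3].

## 4 An example with unbounded directions

For $N=0$, convergence to a limit point with invertible Jacobian requires no bound on the directions [7]. We show that for every $N\ge1$ the bound cannot be omitted, even if $F$ is Lipschitz continuous and has compact level sets.

Let $n=1$ and

$$F(x)=\begin{cases}1+x^2,&|x|\le2,\\ 4|x|-3,&|x|>2.\end{cases}$$

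This function is of class $C^1$ and has both properties. Take $\beta=\frac12$ and $\bar\eta_k=\eta_{max}=\frac35$, and let Step 3 always halve $\alpha$. Then (4) reads $F(x_k+\alpha\bar s_k)\le(1-\alpha/5)R_k$. Put $c_j=1+2^{-j}$. We check that, from $x_0=2$, the algorithm can generate

$$x_{2j}=c_j,\qquad x_{2j+1}=0\qquad(j\ge0).$$

Since $N\ge1$, along this sequence we have $2<F(c_j)\le R_k\le5$ for $k=2j$ and $k=2j+1$.

For $k=2j$, choose $\bar s_k=-c_j$. The left side of (3) is $c_j^2-1$, which is at most $\frac35F(c_j)$ because $c_j\le2$. The full step is accepted, since $F(0)=1\le\frac45R_k$.

For $k=2j+1$, every direction satisfies (3), since $F'(0)=0$ and $1\le\frac35R_k$. As $F(c_{j+1})<F(c_j)$, there is an integer $m\ge1$ with

$$F(c_{j+1})\le(1-2^{-m}/5)F(c_j).$$

Choose $\bar s_k=2^mc_{j+1}$. The trial values $\alpha=1,\frac12,\dots,2^{1-m}$ give points larger than $2$, where $F>5$, so they are rejected. The value $\alpha=2^{-m}$ is accepted and gives $x_{k+1}=c_{j+1}$.

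Thus the algorithm does not break down and $x_*=1$ is a limit point with $F'(x_*)=2\ne0$, yet $F(x_*)=2$.

## 5 Conclusions

When the nonmonotone Inexact Newton method runs without breakdown and with bounded directions, a single limit point forces the residuals to zero. The proof consists of one step-length estimate on a ball, applied to $N+1$ consecutive iterations. If the Jacobian at the limit point is invertible, one further inequality gives convergence of the iterates. This proves the theorem of [3] without its Lipschitz or compactness hypothesis. The bound on the directions cannot be omitted when $N\ge1$.

## References

[1] F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros and D. Torregrosa-Belén (2025). *Nonmonotone subgradient methods based on a local descent lemma*, arXiv:2510.19341.

[2] E. G. Birgin, N. Krejić and J. M. Martínez (2003). *Globally convergent inexact quasi-Newton methods for solving nonlinear systems*, Numerical Algorithms, **32**, 249–260.

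[3] S. Bonettini (2005). *A nonmonotone inexact Newton method*, Optimization Methods and Software, **20**, 475–491. Statement numbers refer to the author's manuscript.

[4] S. Bonettini and F. Tinti (2007). *A nonmonotone semismooth inexact Newton method*, Optimization Methods and Software, **22**, 637–657.

[5] Y.-H. Dai (2002). *On the nonmonotone line search*, Journal of Optimization Theory and Applications, **112**, 315–330.

[6] R. S. Dembo, S. C. Eisenstat and T. Steihaug (1982). *Inexact Newton methods*, SIAM Journal on Numerical Analysis, **19**, 400–408.

[7] S. C. Eisenstat and H. F. Walker (1994). *Globally convergent inexact Newton methods*, SIAM Journal on Optimization, **4**, 393–422.

[8] L. Grippo, F. Lampariello and S. Lucidi (1986). *A nonmonotone line search technique for Newton's method*, SIAM Journal on Numerical Analysis, **23**, 707–716.

[9] X. Jia and K. Wang (2027). *Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property*, arXiv:2612.50481.
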